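# On the Gaps Between the Grid, the Optimum and the LP Relaxation for Uncapacitated Facility Location on Random Points in the ℓ∞ Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a geometric optimization problem is posed on uniformly random points, a fixed grid is often asymptotically optimal, and a linear program often certifies this. Such results do not say how much can be gained by looking at the instance, or whether the linear program measures that gain correctly. We study both questions for uncapacitated facility location in the model of Flaxman, Frieze and Vera: $n$ uniform points in the unit square, $\ell_\infty$ distances, and an opening cost that makes an $m\times m$ grid asymptotically optimal.

Let $N=n/m^2$, and suppose that $m$ and $N$ both grow faster than $\log n$. We show that, with high probability, the optimum beats the grid by a relative amount $\Theta(\min\{m/N,N^{-2/3}\})$, and that sliding the rows of the grid collects a constant fraction of this gain. The optimal facilities approach the grid in mean square, relative to its spacing, exactly when $m=o(n^{1/5})$. If also $m\ge n^{2/7}$, the standard LP relaxation has integrality gap $1+\Theta(N^{-2/3}(\log N)^{1/3})$ with high probability. In that range the error of the LP is of larger order than the error of the grid.

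**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Probabilistic Analysis of Algorithms, Facility Location, Integrality Gap, Riesz Products

## 1. INTRODUCTION

A partitioning heuristic can be asymptotically optimal while paying almost no attention to its input. Whatever a better algorithm could gain is then contained in the second term of the optimal cost. In this paper we find the order of that term for a facility location problem and for its LP relaxation. The two orders turn out to be different.

An instance of the uncapacitated facility location problem (UFLP) with uniform opening cost $f$ is a set $\mathcal X$ of cities in a metric space. We seek a set $F\subseteq\mathcal X$ of facilities that minimizes
$$f|F|+\sum_{X\in\mathcal X}d(X,F).$$

Flaxman, Frieze and Vera [4] studied random cities in the unit square under the $\ell_\infty$ norm. They proved that three greedy approximation algorithms lose a constant factor, while a grid heuristic and the LP relaxation are both asymptotically exact. For an $m\times m$ grid with $N$ cities per cell, their argument bounds both relative errors by $O((\log n/N)^{1/2}+1/m)$. We know of no sharper bounds, and of no lower bounds on these errors.

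For Euclidean distances, Ahn, Cooper, Cornuéjols and Frieze [1] showed that the relative gap of the $k$-median LP tends to a small positive constant. Rhee and Talagrand [10] and Silwal [11] proved concentration inequalities for $k$-median and facility location, but these do not locate the mean to second order. In empirical quantization with a fixed number of centers, the excess error is of order $n^{-1/2}$ in the worst case [2] and $O(1/n)$ under a nondegeneracy condition [9]. Our exponent $2/3$ lies between these. It arises because the rows of a tiling by squares can slide past one another, a degeneracy familiar from hard-square models [5].

We borrow two main ideas. The balance between deformation cost and random gain is that of Larkin [8] and Imry and Ma [7]. Our lower bound on the LP adapts the Riesz products used by Halász [6] in discrepancy theory, and by Temlyakov [13] in connection with Talagrand's small ball inequality [12].

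### 1.1 Random model

We use the model of [4]. The cities $X_1,\dots,X_n$ are independent and uniform in $[0,1]^2$, and $|\cdot|$ and $d$ denote the $\ell_\infty$ norm and distance. For an integer $m$, put $\alpha=1/m$ and $f=\alpha^3n/6$. Our other parameters are

$$N=\frac n{m^2}\qquad \sigma=N^{-1/2}\qquad \ell=\lfloor\min\{m,N^{1/3}\}\rfloor$$
$$\gamma=\frac\ell N\qquad \gamma^*=N^{-2/3}(\log N)^{1/3}.$$

Throughout we assume
$$N/\log n\to\infty\quad\text{and}\quad m/\log n\to\infty. \tag{1}$$
The first condition is the one imposed in [4]. We write **whp** for "with probability tending to 1". The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always large.

Let $G$ be the set of centers of the cells of the $m\times m$ grid. Let $OPT$ be the optimal cost and $LP$ the value of the relaxation. Let $HEU$ and $SLIDE$ be the costs of the two heuristics of Section 2.

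THEOREM 1. *Assume (1). Then* **whp**
$$c\gamma\,\alpha n\le HEU-SLIDE\le HEU-OPT\le C\gamma\,\alpha n.$$
*If also $m\ge n^{1/5}$, then* **whp** $OPT=\frac{\alpha n}2\left(1-\Theta(N^{-2/3})\right)$.

The change in $\gamma$ at $m=n^{1/5}$ reflects a change in the optimal solution.

THEOREM 2. *Assume (1). Then* **whp** *every optimal solution $F^*$ satisfies*
$$\frac1{m^2}\sum_{z\in F^*}\left(\frac{d(z,G)}\alpha\right)^2=\Theta\left(\min\left\{1,\frac{m^5}n\right\}\right).$$

One might hope to prove the lower bound on $OPT$ by refining the dual solution of [4]. For $m\ge n^{2/7}$, no dual solution is good enough.

THEOREM 3. *Assume (1) and $m\ge n^{2/7}$. Then* **whp**
$$LP=\frac{\alpha n}2\left(1-\Theta(\gamma^*)\right)\qquad\text{and}\qquad\frac{OPT}{LP}=1+\Theta(\gamma^*).$$

We do not determine the leading constants, or the LP gap for smaller $m$.

### 1.2 Outline

Section 2 describes the heuristics and the relaxation, and explains the exponents informally. Section 3 analyzes the heuristics.

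Section 4 proves Theorems 1 and 2. We show that a good solution is described by two sequences of small total variation, and then apply chaining.

Section 5 proves Theorem 3. We first construct a good fractional solution, and then use Riesz products to show that its gain has the best possible order.

## 2. HEURISTICS AND THE RELAXATION

From now on we multiply all lengths by $m$ and divide the original costs by $\alpha N$. The cities then lie in $\Lambda=[0,m]^2$, the cells are unit squares, each city has weight $1/N$, and a facility costs $1/6$. The quantity $\alpha n$ becomes $m^2$.

**Trivial Heuristic** [4]

Open the city nearest to each point of $G$.

(The version in [4] has a fallback step, which **whp** is not used.)

**Sliding Heuristic**

(a) Cut each row of cells into $\lfloor m/\ell\rfloor$ *bars* of $\ell$ cells, and leave the remaining cells alone. Let $\tau=c_0\sigma\ell^{3/2}\le c_0$, where $c_0\le1/10$ is a small constant.

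(b) In each bar consider two deformations: move the $i$th vertical wall to the right by $\tau\min\{i,\ell-i\}/\ell$ for all $0\le i\le\ell$, or move the walls to the left by the same amounts. Keep the one with the smaller total distance from the cities to the centers of their rectangles.

(c) Open the city nearest to the center of each rectangle and of each remaining cell.

The relaxation is the standard one.

$$\begin{array}{ll}&\textbf{(LP-RELAX)}\\ \min&\frac16\sum_jy_j+\frac1N\sum_{i,j}|X_i-X_j|\,x_{i,j}\\ \text{subj. to}&\sum_jx_{i,j}=1,\qquad 0\le x_{i,j}\le y_j.\end{array}$$

The following explanation is not rigorous and is not used in the proofs. Displacing the middle of a bar of length $L$ by a constant costs about $L^{-2}$ per cell and does not disturb other rows. Choosing the better direction gains about $\sigma L^{-1/2}$ per cell. These balance at $L=N^{1/3}$, with gain $N^{-2/3}$.

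A fractional solution has more freedom. It can be perturbed on a rectangle at a price that depends on the area $L$ and not on the shape. Averaging over $q\approx\log N$ shapes preserves the gain and reduces the cost to $1/(qL^2)$. The new balance gives $N^{-2/3}q^{1/3}$.

## 3. A SOLUTION THAT BEATS THE GRID

### 3.1 Some simple lemmas

For a function $\varphi$ let
$$\mu(\varphi)=\frac1N\sum_i\varphi(X_i),\qquad\nu(\varphi)=\mu(\varphi)-\int_\Lambda\varphi.$$
We write $\|\cdot\|$ for the $L^2(\Lambda)$ norm of a function and for the Euclidean norm of an array. We have $\mathbf E\nu(\varphi)=0$ and
$$\mathbf E[\nu(\varphi)\nu(\varphi')]=\sigma^2\Big(\int_\Lambda\varphi\varphi'-m^{-2}\int_\Lambda\varphi\int_\Lambda\varphi'\Big).\tag2$$
We use two standard inequalities [3]. Bernstein's inequality gives
$$\mathbf{Pr}\big[|\nu(\varphi)|>\sigma\|\varphi\|\sqrt{2t}+\sigma^2t\sup|\varphi|\big]\le2e^{-t}.\tag3$$
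The Efron–Stein inequality shows that if moving one city changes $Z$ by at most $b/N$, then
$$\mathbf{Var}\,Z\le b^2\sigma^2m^2.\tag4$$

Let $\mathcal A$ be the event that every cell has $\mu$-mass at most 2 and every point of $\Lambda$ is within $1/4$ of a city. By (1) and Chernoff's bound, $\mathbf{Pr}[\mathcal A]\ge1-n^{-10}$.

Let $Q_z$ be the unit square centered at $z$, and let $\hat z$ be the city nearest to $z$. The cost of serving a region $W$ from $\hat z$ instead of $z$ is
$$R(z,W)=\int_W(|x-\hat z|-|x-z|)\,d\mu(x).$$

LEMMA 1. *Let $z\in\Lambda$ and $W\subseteq\Lambda$ be deterministic, with $\mathrm{area}(W\triangle Q_z)\le a\le1$. Then $\mathbf E|R(z,W)|\le C(\sigma^2+\sigma a)$.*

**Proof** Let $\epsilon=|\hat z-z|$. Since $\mathbf{Pr}[\epsilon>t]\le e^{-Nt^2}$, we have $\mathbf E\epsilon^2\le\sigma^2$. The event $\epsilon>1/4$ contributes at most $m^3e^{-N/16}\le\sigma^2$, so assume $\epsilon\le1/4$.

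The function $v\mapsto\int_{Q_0}|x-v|\,dx$ is even. Its gradient is a bounded function convolved with $1_{Q_0}$, and so is Lipschitz. Hence $u(x)=(|x-\hat z|-|x-z|)1_W(x)$ satisfies $|\int u|\le C\epsilon^2+a\epsilon$. Also $|u|\le\epsilon$.

Given $\hat z$, the other cities are independent and uniform outside the ball of radius $\epsilon$ about $z$. So the conditional mean of $\mu(u)$ is $O(\epsilon^2+a\epsilon+\epsilon/N)$, and its conditional variance is $O(\sigma^2\epsilon^2)$. Now take expectations. □

We compare all solutions with the ideal grid, whose cost is
$$GRID=\frac{m^2}6+\mu(d(\cdot,G))=\frac{m^2}2+\nu(d(\cdot,G)).$$

LEMMA 2. **Whp** $|HEU-GRID|=o(\gamma m^2)$.

**Proof** On $\mathcal A$ the heuristic opens one facility in each cell. If each city uses the facility in its own cell, the cost is $GRID+\sum_{z\in G}R(z,Q_z)$.

A city at distance $t$ from the boundary of its cell saves at most $2(\epsilon^*-t)_+$ by switching, where $\epsilon^*$ is the largest $|\hat z-z|$ among the at most nine nearby centers. Conditioning on those facilities as in Lemma 1 bounds the expected saving in a cell by $C\,\mathbf E(\epsilon^*)^2\le C\sigma^2$.

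Thus $\mathbf E[|HEU-GRID|1_{\mathcal A}]\le C\sigma^2m^2$. Since $\gamma=\ell\sigma^2$ and $\ell\to\infty$, Markov's inequality finishes the proof. □

### 3.2 An upper bound on SLIDE

LEMMA 3. **Whp** $SLIDE\le GRID-c\gamma m^2$.

**Proof** Fix a bar. Let $\varphi_\pm(x)$ be the change, under each deformation, in the distance from $x$ to the center of its rectangle. Then $|\varphi_\pm|\le C\tau$.

The integral of the distance to the center over a $(1+u)\times1$ rectangle is $1/3+u/2+O(u^2)$. In our bar $|u|\le\tau/\ell$ and the values of $u$ sum to zero. Hence $\int\varphi_\pm\le C\tau^2/\ell$.

Put $\varphi=\varphi_+-\varphi_-$. Reflecting the bar shows that $\int\varphi=0$. At least half of the centers move by some $\delta\in[\tau/5,\tau/2]$. If $z$ is the original position of such a center, then $|\varphi|=2\delta$ on $z+[0.2,0.3]\times[-0.1,0.1]$. So $\|\varphi\|^2\ge c\tau^2\ell$.

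The variable $Z=\mu(\varphi)$ has $\mathbf EZ^2=\sigma^2\|\varphi\|^2$ and
$$\mathbf EZ^4\le3\sigma^4\|\varphi\|^4+C\sigma^6\tau^2\|\varphi\|^2\le C(\mathbf EZ^2)^2.$$
By Hölder's inequality $\mathbf E|Z|\ge c\sigma\tau\ell^{1/2}$. Therefore, for small $c_0$,
$$\mathbf E\min_\pm\mu(\varphi_\pm)\le C\tau^2/\ell-c\sigma\tau\ell^{1/2}\le-c'\sigma^2\ell^2,$$
with $c'>0$ a constant.

There are at least $m^2/(2\ell)$ bars, so the sum of these minima has mean at most $-c\gamma m^2$. By (4), its standard deviation is $O(\tau\sigma m)=o(\gamma m^2)$.

It remains to move the centers to cities. Apply Lemma 1 with $a=\tau/\ell$ to the rectangles of *both* deformations and to the remaining cells. The expected total absolute error is $O(\sigma^2\ell^{1/2}m^2)=o(\gamma m^2)$, and Markov's inequality applies. □

## 4. PROOF OF THEOREMS 1 AND 2

### 4.1 Properties of solutions of low cost

#### 4.1.1 A relaxed cost

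Let $y$ be a finite measure on $\Lambda$. We identify a set of facilities with its counting measure. Put
$$Y(x,t)=y\{z:|z-x|\le t\},\qquad g_y(x)=\int_0^1(1-Y(x,t))_+\,dt,\qquad\mathcal C(y)=\frac{y(\Lambda)}6+\mu(g_y).$$
For a set $F$ we have $g_F=\min\{1,d(\cdot,F)\}$, so $\mathcal C(G)=GRID$. Any integral or fractional solution that opens $y$ costs at least $\mathcal C(y)$, since a city $x$ must send a fraction at least $(1-Y(x,t))_+$ of its demand farther than $t$.

Let $K(x)=(1/2-|x|)_+$, so that $\int K=1/6$. Define
$$h_y=K*y+(g_y-\tfrac12)1_\Lambda,\qquad\mathcal E(y)=\int_{\mathbb R^2}h_y,\qquad D_y(x)=Y(x,\tfrac12)-1_\Lambda(x).$$
The function $h_y$ measures slack against the constant dual solution of [4], while $D_y$ records the gaps and overlaps of the squares $Q_z$. Since $K*y(x)=\int_0^{1/2}Y(x,t)\,dt$, for $x\in\Lambda$ we have
$$h_y(x)=\int_0^{1/2}(Y(x,t)-1)_+\,dt+\int_{1/2}^1(1-Y(x,t))_+\,dt.\tag5$$
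So $h_y\ge0$ everywhere, and $\mathcal E(G)=0$. The definitions give
$$\mathcal C(y)=\frac{m^2}2+\mathcal E(y)+\nu(g_y),\tag6$$
$$\mathcal C(y)=\frac{m^2}2+\mu(h_y)-\nu(K*y)+\int_{\mathbb R^2\setminus\Lambda}K*y.\tag7$$

Partition $\Lambda$ into *boxes* of side $1/300$, and call $y$ *tame* if every box has mass at most 2. For tame $y$, the functions $h_y$ and $D_y$ are bounded by a constant and vanish outside $[-1,m+1]^2$.

LEMMA 4. *Assume $\mathcal A$. If a box has mass $b>2$, then replacing that mass by a unit mass at any point of the box lowers $\mathcal C$ by at least $(b-1)/20$.*

**Proof** The opening cost drops by $(b-1)/6$. A ball of radius $t$ that meets the box contains the new mass once its radius is increased by $1/300$. So $g_y$ increases by at most $1/300$, and only on 16 cells. Finally, $(b-1)/6-32/300\ge(b-1)/20$. □

Let $\mathrm{Sh}(x,\lambda)=\{z:\big||z-x|-\frac12\big|\le\lambda\}$. This shell has area $8\lambda$ when $\lambda\le1/2$.

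LEMMA 5. *Let $0<\lambda\le1/2$ and $\kappa\ge0$. If $x=x'\in\mathbb R^2$, or if $x,x'\in\Lambda$ and $|x-x'|\le\kappa$, then*
$$|D_y(x)|\le h_y(x')/\lambda+y(\mathrm{Sh}(x,\lambda+\kappa)).$$

**Proof** For $x'\in\Lambda$, (5) gives
$$h_y(x')\ge\lambda\,(Y(x',\tfrac12-\lambda)-1)_++\lambda\,(1-Y(x',\tfrac12+\lambda))_+.$$
For $x'\notin\Lambda$ we have $h_y(x')\ge\lambda Y(x',\frac12-\lambda)$. Each of $Y(x',\frac12\pm\lambda)$ differs from $Y(x,\frac12)$ by at most the mass of the shell. □

#### 4.1.2 Distance from the grid

Let $M=\lceil N\rceil$, and let $\mathcal F$ be the family of tame subsets of $\Lambda\cap\frac1{4M}\mathbb Z^2$. Then $G\in\mathcal F$ and $\log|\mathcal F|\le Cm^2\log N$.

Let $F\in\mathcal F$, and let $\Sigma$ be a horizontal or vertical strip of width 1. Integrating Lemma 5 with $\kappa=0$ gives $\int_\Sigma|D_F|\le\lambda^{-1}\int_\Sigma h_F+C\lambda m$. Since $\int_\Sigma h_F\le Cm$, optimizing over $\lambda\le1/2$ gives the first bound below. The second follows in the same way.
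$$\Big(\int_\Sigma|D_F|\Big)^2\le Cm\int_\Sigma h_F,\qquad\int_{\mathbb R^2}|D_F|\le Cm\,\mathcal E(F)^{1/2}.\tag8$$

Now adjoin to $F$ the points of $(\mathbb Z+\frac12)^2$ outside $\Lambda$. Almost everywhere, $D_F+1$ counts the unit squares about these points that cover $x$. On a horizontal line of height $t\notin\frac1{4M}\mathbb Z$, the squares cut out unit intervals. List their centers as $\dots\le a_j\le a_{j+1}\le\cdots$, so that $a_j\in\mathbb Z+\frac12$ for large $|j|$. A point in $k\ge1$ intervals lies in exactly $k-1$ overlaps of consecutive intervals. Hence
$$\sum_j|a_{j+1}-a_j-1|=\int_{\mathbb R}|D_F(x_1,t)|\,dx_1=:T(t).\tag9$$
The same holds for vertical lines.

We also need a way to compare two sets. If $g_F(x)=|x-z|<1$ with $z\in F$, then $g_{F'}(x)-g_F(x)\le g_{F'}(z)$. Therefore
$$\|g_F-g_{F'}\|^2\le4\sum_{z\in F}g_{F'}(z)^2+4\sum_{z\in F'}g_F(z)^2.\tag{10}$$

Let $S(F)=\sum_{z\in F}d(z,G)^2$.

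LEMMA 6. *For $F\in\mathcal F$,*
$$S(F)\le Cm^2\mathcal E(F)\qquad\text{and}\qquad\|g_F-g_G\|^2\le C(S(F)+\mathcal E(F)).$$

**Proof** Let $z\in F$. By (9), $d(z_1,\mathbb Z+\frac12)\le T(t)$ for almost every $t$ within $1/2$ of $z_2$. Average over $t$ and apply (8). This gives $d(z_1,\mathbb Z+\frac12)^2\le Cm\int_\Sigma h_F$, where $\Sigma$ is the horizontal strip centered on $z$. Each point lies in $O(m)$ of these strips. Summing over $z$, and treating $z_2$ likewise, proves the first bound.

For the second bound use (10) with $F'=G$. Let $w\in G$. If $g_F(w)=|w-z|\le3/4$ with $z\in F$, then $g_F(w)\le3d(z,G)$, and each $z$ occurs for at most four $w$. If $g_F(w)>3/4$, then $h_F\ge1/8$ within distance $1/8$ of $w$. So there are $O(\mathcal E(F))$ such $w$. □

#### 4.1.3 The number of different solutions

We use the following theorem [14, Theorem 2.7.5]. For every $\epsilon>0$ and every probability measure $P$ on $\mathbb R$, the monotone functions $\mathbb R\to[0,1]$ can be covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L^2(P)$. In particular, the nondecreasing sequences of length $k$ in $[0,U]$ can be covered by $\exp(CU\sqrt k/\delta)$ Euclidean balls of radius $\delta$.

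LEMMA 7. *There is a constant $C_1$ with the following property. For $E>0$ and $\Delta\ge C_1E^{1/2}$, the sets $F\in\mathcal F$ with $\mathcal E(F)\le E$ can be split into at most $M^2\exp(Cm^2E^{1/2}/\Delta)$ classes, so that $\|g_F-g_{F'}\|\le\Delta$ within each class.*

**Proof** The lattice $\frac1{4M}\mathbb Z^2$ cuts the plane into pixels, and $D_F$ is constant inside each pixel. Let $s$ be one of the $M^2$ pixel centers in $[0,\frac14]^2$, and let $\Gamma_s=\Lambda\cap(s+\frac14\mathbb Z^2)$. If $w\in\Gamma_s$ lies in exactly one square $Q_z$ with $z\in F$, put
$$P(w)=(e^{2\pi iz_1},e^{2\pi iz_2}).$$
Otherwise put $P(w)=(0,0)$. We call $P$ the *code* of $F$.

*Codes have small variation.* Read the first coordinate of $P$ along the row of height $t$, and attach a $-1$ at each end. The nonzero entries are $e^{2\pi ia_j}$ with $j$ nondecreasing. By (9), the total variation is at most $2\pi T(t)$ plus twice the number of zeros. Join all rows into one sequence. Form a second sequence from the second coordinate, using columns.

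Averaged over $s$, the total variation of the two sequences is at most $C\int|D_F|$. By (8), we can choose $s=s(F)$ for which it is at most $U=CmE^{1/2}$. The real and imaginary parts of each sequence are then fixed constants plus differences of nondecreasing sequences in $[0,U]$, of length $O(m^2)$. So we can form the stated number of classes such that, within a class, $s$ is fixed and $\|P-P'\|\le c\Delta$. Here $c$ is as small a constant as we wish.

*Close codes give close solutions.* Call $z\in F$ *crowded* if another point of $F$ is within $3/4$ of it. Then $h_F\ge1/16$ within $1/16$ of their midpoint. By tameness there are $O(E)$ crowded points.

If $z$ is not crowded, choose $w\in\Gamma_s$ within $1/4$ of $z$. Only $Q_z$ covers $w$, so different $z$ use different $w$. We claim that $g_{F'}(z)\le|P(w)-P'(w)|$. This is clear if $P'(w)=0$. Otherwise $P'(w)$ comes from some $z'\in F'$ with $|z-z'|\le3/4$, and we use $|e^{2\pi iu}-1|\ge|u|$ for $|u|\le3/4$.

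Now (10) gives $\|g_F-g_{F'}\|^2\le C(\|P-P'\|^2+E)$. This is at most $\Delta^2$ for small $c$ and large $C_1$. □

### 4.2 Lower bound on OPT

LEMMA 8. *Let $\rho=\rho(n)>0$ be deterministic.* **Whp** *every $F\in\mathcal F$ with $\|g_F-g_G\|\le\rho$ satisfies*
$$\mathcal C(F)-GRID\ge\tfrac12\mathcal E(F)-C\min\{(\sigma^2m^2\rho)^{2/3},\sigma^2m^3\}-C\sigma^2m^2\log N.$$

**Proof** By (6), the left side equals $\mathcal E(F)+\nu(g_F-g_G)$. By (3) and the union bound, **whp** all $F,F'\in\mathcal F$ satisfy
$$|\nu(g_F-g_{F'})|\le C\sigma m\sqrt{\log N}\,\|g_F-g_{F'}\|+C\sigma^2m^2\log N.\tag{11}$$

Fix $E=2^i\sigma^2m^2$ with $i\ge0$. Since $\mathcal E\le Cm^2$ on $\mathcal F$, only $O(\log N)$ values of $E$ are needed. Consider the $F$ in the lemma with $\mathcal E(F)\le E$. By Lemma 6 they satisfy
$$\|g_F-g_G\|\le r:=\min\{\rho,CmE^{1/2}\}.$$

Let $\Delta_j=2^{-j}r$ and $\mathcal N_0=\{G\}$. For each $j\ge1$ with $\Delta_j\ge C_1E^{1/2}$, Lemma 7 gives a deterministic $\Delta_j$-net $\mathcal N_j\subseteq\mathcal F$ for these sets, of size at most $e^{t_j}$, where
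$$t_j=Cm^2E^{1/2}/\Delta_j\ge2^jm.$$
The factor $M^2$ has been absorbed using (1). Note that $\sum_jt_j\le Cm^2$.

Apply (3) with $t=3t_j$ to every pair in $\mathcal N_{j-1}\times\mathcal N_j$. The total failure probability, over all $j$ and $E$, is $O(e^{-m}\log N)=o(1)$.

Join $G$ to $F$ through the nearest members of successive nets. The $j$th link has norm at most $3\Delta_j$. The final link, to $F$ itself, has norm at most $2C_1E^{1/2}$, and we bound it by (11). Summing,
$$|\nu(g_F-g_G)|\le C\sigma mE^{1/4}r^{1/2}+C\sigma m(E\log N)^{1/2}+C\sigma^2m^2\log N.$$
By Young's inequality, the first term is at most $E/8+C(\sigma^2m^2\rho)^{2/3}$, and also at most $E/8+C\sigma^2m^3$. The second is at most $E/8+C\sigma^2m^2\log N$. For each $F$ use the least admissible $E$, which is at most $2\mathcal E(F)+\sigma^2m^2$. □

**Proof of Theorem 1** Let $F^*$ be optimal. Round its points to $\frac1{4M}\mathbb Z^2$ and merge those that coincide. Then use Lemma 4 to keep just one point in each overfull box. We obtain $F\in\mathcal F$ with
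$$\mathcal C(F)\le OPT+\sigma^2m^2-k/20,\qquad k=|F^*|-|F|.\tag{12}$$
We always have $\|g_F-g_G\|\le m$, and $\log N=o(\ell)$ by (1). So Lemma 8 with $\rho=m$ gives
$$\mathcal C(F)\ge GRID+\tfrac12\mathcal E(F)-C\gamma m^2.\tag{13}$$
Hence $OPT\ge GRID-C\gamma m^2$. Together with Lemmas 2 and 3, this proves the first statement.

If $m\ge n^{1/5}$, then $m\ge N^{1/3}$ and $\gamma=\Theta(N^{-2/3})$. By (2), $GRID$ has mean $m^2/2$ and standard deviation at most $\sigma m=o(\gamma m^2)$. This gives the second statement. □

**Proof of Theorem 2** Put $\theta=\ell^3/N=\Theta(\min\{1,m^5/n\})$. We must show $S(F^*)=\Theta(\theta m^2)$. By (12), (13) and Lemma 3,
$$\mathcal E(F)+k\le C\gamma m^2\qquad\text{and}\qquad\mathcal C(F)\le GRID-c\gamma m^2.\tag{14}$$
So $|S(F^*)-S(F)|\le k+\sigma^2|F^*|=O(\gamma m^2)=o(\theta m^2)$.

Tameness and Lemma 6 give $S(F)\le Cm^2\min\{1,\gamma m^2\}\le C\theta m^2$.

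Now suppose that $S(F)\le\delta^2\theta m^2$ for a constant $\delta>0$. By Lemma 6, $\|g_F-g_G\|\le\rho:=C\delta m\theta^{1/2}$. Lemma 8 then gives
$$\mathcal C(F)\ge GRID-(C\delta^{2/3}+o(1))\gamma m^2.$$
For small $\delta$ this contradicts (14). □

## 5. PROOF OF THEOREM 3

We now assume $m\ge n^{2/7}$, which is the same as $m\ge N^{2/3}$. Call a quantity *negligible* if it is $O(m^2N^{-2/3})$, and hence $o(\gamma^*m^2)$. Terms of order $m$ are negligible. By Chebyshev's inequality, a centered variable of variance $O(\sigma^2m^2)$ is **whp** negligible. By Theorem 1, so is $OPT-m^2/2$. It therefore suffices to prove that **whp** $m^2/2-LP=\Theta(\gamma^*m^2)$.

Let $\kappa=1/\lceil N^{1/3}\rceil$. A cell of $\Lambda$ is *good* if each of its $\kappa^{-2}$ subsquares of side $\kappa$ has $\mu$-mass at least $\kappa^2/2$. This fails with probability at most $\kappa^{-2}e^{-N\kappa^2/8}=o(N^{-2/3})$. A point $p\in\mathbb Z^2$ is *regular* if $U_p=p+[-2,2]^2$ consists of 16 good cells. By Markov's inequality, **whp** the number of irregular points in $[0,m+1]^2$ is negligible.

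For arrays on $\mathbb Z^2$ write $\langle a,b\rangle=\sum_pa(p)b(p)$, and let
$$\partial a(p)=a(p)-a(p-(1,0))-a(p-(0,1))+a(p-(1,1)).$$

### 5.1 An upper bound on LP

Let $I=\{0,\dots,m-1\}^2$. Let $\zeta_p(z)$ equal $\sin(2\pi z_1)\sin(2\pi z_2)$ on $p+[0,1]^2$ and zero elsewhere. Put $\eta(p)=\nu(K*\zeta_p)$ and
$$\Phi_0=\max_a\left(\langle a,\eta\rangle-\|\partial a\|^2\right),$$
where $a$ ranges over arrays supported on $I$ with $|a|\le1/2$.

LEMMA 9. **Whp** $LP\le m^2/2-\Phi_0+O(m^2N^{-2/3})$.

**Proof** Assume $\mathcal A$ and the bound on irregular points. Take a maximizing $a$, and let $y$ have density $1+\sum_pa(p)\zeta_p\in[\frac12,\frac32]$ on $\Lambda$. Serve each city $x$ from the ball about it of $y$-mass 1. Call its radius $r(x)$, so that $r(x)\le2$.

Suppose $x\in Q_p$ with $p$ regular. The remaining cities have negligible total weight. Direct integration gives
$$D_y(x)=\partial a(p)\prod_{i=1,2}\frac{1+\cos2\pi x_i}{2\pi},\qquad\text{so}\qquad|D_y(x)|\le\frac{|\partial a(p)|}{\pi^2}.$$
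Also $\frac{d}{dt}Y(x,t)\ge4t$ for $t\le1$. Hence $r(x)<1$ and $|r(x)-\frac12|\le|D_y(x)|$. So $x$ pays exactly $g_y(x)$, and $h_y(x)\le D_y(x)^2$ by (5).

To obtain a solution of **LP-RELAX**, move the mass at each $z$, with the demand it serves, to $\hat z$. The cost changes by
$$\iint1\{|x-z|\le r(x)\}\,(|x-\hat z|-|x-z|)\,dy(z)\,d\mu(x).$$
With $r(x)$ replaced by $1/2$, this is at most $\frac32\int_\Lambda|R(z,Q_z\cap\Lambda)|\,dz$. By Lemma 1, that bound has mean $O(\sigma^2m^2+\sigma m)$, and so is **whp** negligible.

For $x$ as above, the replacement affects $y$-mass $|D_y(x)|$, all of it in good cells. Its error is therefore at most $\kappa|D_y(x)|\le\kappa^2+D_y(x)^2$. For the remaining cities the error is $O(1)$ per unit weight.

Since $\mu(Q_p)\le8$, (7) now bounds the cost by
$$\frac{m^2}2+\frac{16}{\pi^4}\|\partial a\|^2-\langle a,\eta\rangle-\nu(K*1_\Lambda)$$
plus negligible terms. The last term is **whp** negligible by (2). □

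LEMMA 10. **Whp** $\Phi_0\ge c\gamma^*m^2$.

**Proof** By (4) it suffices to bound $\mathbf E\Phi_0$. Let $L=2^b$ be the largest power of 2 with $L^3\le N/\log^2N$. For the $q=\Theta(\log N)$ integers $i\in[b/3,2b/3]$, define the arrays
$$W_i(p)=(1-2^{-i}|p_1|)_+(1-2^{i-b}|p_2|)_+,\qquad W=\sum_iW_i.$$
We have $|W_i|\le1$ and $|\partial W_i|\le1/L$. For either kind of array, the supports with indices $i$ and $j$ share at most $4L2^{-|i-j|}$ points. Thus
$$\|W\|^2\le CqL,\qquad\|\partial W\|^2\le Cq/L,\qquad W(p)=(1-o(1))q\ \text{ for }|p|\le1.$$

Let $\xi(p)=\nu(\zeta_p)$ on $I$ and $\xi=0$ elsewhere. By (2), the entries on $I$ are uncorrelated with variance $\sigma^2/4$, and for $p'\in I$,
$$\mathbf E[\xi(p')\eta(p)]=\sigma^2\int\zeta_{p'}\,(K*\zeta_p).$$
The integral vanishes unless $|p-p'|\le1$. Convolution with $K$ multiplies $\sin(2\pi z_1)\sin(2\pi z_2)$ by $\pi^{-2}\int_0^{1/2}\sin^2(2\pi t)\,dt=1/(4\pi^2)$. So the integrals sum over $p'\in\mathbb Z^2$ to $1/(16\pi^2)$.

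Put $a_0=\beta L\,(W*\xi)$, where $\beta$ is a small constant. For $p$ in the interior of $I$,
$$\mathbf E[a_0(p)\eta(p)]\ge c\beta\sigma^2qL,\qquad\mathbf E(\partial a_0(p))^2\le C\beta^2\sigma^2qL.$$
For every $p$ we have $a_0(p)=\nu(\varphi)$ for a function $\varphi$ with $|\varphi|\le\beta qL\le N^{1/2}$ and
$$\sigma^2\|\varphi\|^2\le C\beta^2\sigma^2qL^3\le C\beta^2/\log N.$$
So for small $\beta$, (3) gives $\mathbf E[a_0(p)^2;|a_0(p)|>1/2]\le N^{-2}$.

Let $a=a_01\{|a_0|\le1/2\}$ on $I$, and $a=0$ elsewhere. Since $\mathbf E\eta(p)^2\le\sigma^2$, truncation changes the linear term by $O(m^2/N)$ in mean. It at most doubles the quadratic term, up to the same error. The boundary of $I$ contributes $O(m)$. Hence
$$\mathbf E\Phi_0\ge(c\beta-C\beta^2)\sigma^2qL\,m^2-O(m+m^2/N).$$
Finally, $\sigma^2qL=\Theta(\gamma^*)$. □

### 5.2 Lower bound on LP

#### 5.2.1 A decomposition of white noise

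Let $\partial^*$ be the adjoint of $\partial$. The point of the next lemma is that its first bound has no logarithmic factor.

LEMMA 11. *Let $L=2^b$ with $b\ge0$. Let $\xi$ have independent $\mathcal N(0,s^2)$ entries on an $L\times L$ block of $\mathbb Z^2$, and be zero elsewhere. Then $\xi=u+\partial^*v$, where $u$ and $v$ are supported on the block and, for all $p$,*
$$\mathbf E|u(p)|\le CsL^{-1/2},\qquad\mathbf Ev(p)^2\le Cs^2bL.$$

**Proof** Consider the dyadic rectangles $R$ of the block with both sides at least 2. The Haar function $H_R$ equals $\pm1$ on the four quarters of $R$, in a checkerboard pattern, and is zero elsewhere. Taking partial sums in both coordinates gives $H_R=\partial^*t_R$, where $t_R$ is supported on $R$ and $|t_R|\le|R|$.

The Haar expansion is
$$\xi=\xi_0+\sum_R\xi_RH_R,$$
where the $\xi_R$ are independent $\mathcal N(0,s^2/|R|)$. Here $\xi_0$ is the row average plus the column average minus the block average. So $\mathbf E|\xi_0(p)|\le3sL^{-1/2}$, and we put $\xi_0$ into $u$.

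A point lies in at most $b$ rectangles of each area. We put $\sum_{|R|\le L}\xi_Rt_R$ into $v$. Its second moment at $p$ is at most $s^2\sum_{R\ni p,\,|R|\le L}|R|\le2s^2bL$.

Now fix $j\ge1$ and consider the rectangles of area $2^jL$. Let
$$B_j=sL^{-1/2}2^{-j/4},\qquad\theta_R=\frac{\xi_R}{B_j}1\{|\xi_R|\le B_j\}.$$
The cutoff is at $2^{j/4}$ standard deviations, so $\mathbf E(\xi_R-B_j\theta_R)^2\le C4^{-j}s^2/|R|$. We put $\sum_R(\xi_R-B_j\theta_R)t_R$ into $v$. Its second moment is at most $Cs^2bL2^{-j}$.

It remains to treat $B_j\sum_R\theta_RH_R$. Split the rectangles into $j$ classes according to $\log_2(\text{width})$ modulo $j$. For each class form the Riesz product
$$\Psi=\prod_{R\text{ in the class}}(1+\theta_RH_R).$$
The $\theta_R$ are independent, symmetric and bounded by 1. So $\Psi\ge0$ and $\mathbf E\Psi(p)=1$, whence $\mathbf E|\Psi(p)-1|\le2$. We put $B_j(\Psi-1)$ into $u$. Over all classes and all $j$, this contributes at most $\sum_j2jB_j\le CsL^{-1/2}$.

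We must still subtract the terms of degree at least 2 in $B_j\Psi$. These are indexed by sets $\mathcal S$ of at least two rectangles from one class with nonempty intersection $R(\mathcal S)$. The members of $\mathcal S$ have distinct widths and distinct heights. A one-dimensional Haar function is constant on every strictly shorter dyadic interval, so
$$\prod_{R\in\mathcal S}H_R=\pm H_{R(\mathcal S)}.$$
We can therefore cancel each such term by adding $\mp B_j\big(\prod_{R\in\mathcal S}\theta_R\big)t_{R(\mathcal S)}$ to $v$. The coefficients for different $\mathcal S$ are uncorrelated and have mean zero.

Fix $p$, and consider the $\mathcal S$ with $p\in R(\mathcal S)$. There are at most $b$ choices for the narrowest member. If the widest member is $2^{ji}$ times as wide, there are $2^{i-1}$ choices for the others, and $|R(\mathcal S)|=L2^{-j(i-1)}$. So these additions have second moment at most
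$$B_j^2\,b\sum_{i\ge1}2^{i-1}L^24^{-j(i-1)}\le2s^2bL2^{-j/2}.$$
The triangle inequality in $L^2$ lets us sum all contributions to $v$ over $j$. □

LEMMA 12. *Fix a constant $C_0$. Let $\phi$ be a real function supported on $[-2,2]^2$ with $|\phi|\le a$, and let $0<\lambda\le a$. Put $\xi(p)=\nu(\phi(\cdot-p))$ and*
$$\Phi=\max_\psi\left(\langle\xi,\psi\rangle-\lambda\|\partial\psi\|^2\right),$$
*where $\psi$ ranges over real arrays supported on $\{0,\dots,m\}^2$ with $|\psi|\le C_0$. Then $\mathbf E\Phi\le Ca^{4/3}\lambda^{-1/3}\gamma^*m^2$.*

**Proof** $\Phi$ is a convex function of $\xi$, and $\xi$ is a sum of independent centered arrays. By symmetrization and Jensen's inequality, $\mathbf E\Phi$ does not decrease if we replace $\xi$ by
$$\xi'(p)=\frac{\sqrt{2\pi}}N\sum_iZ_i\,\phi(X_i-p),$$
where the $Z_i$ are independent standard normal variables.

Let $\mu_{\max}\ge1$ be the largest $\mu$-mass of a cell. The bound on $\mathbf{Pr}[\mathcal A]$ gives $\mathbf E\mu_{\max}\le3$. Each city affects at most 25 entries of $\xi'$. So, given the cities, the Cauchy–Schwarz inequality shows that the covariance matrix of $\xi'$ is at most $s^2$ times the identity, where
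$$s^2=C\sigma^2a^2\mu_{\max}\ge\sigma^2a^2.$$
Adding an independent centered Gaussian array and using Jensen's inequality again, we may assume that the entries are independent $\mathcal N(0,s^2)$.

Let $L$ be the largest power of 2 not exceeding $\max\{1,(\lambda/(s\log N))^{2/3}\}$. Then $L\le N^{1/3}\le m$. Cover $\{0,\dots,m\}^2$ by disjoint $L\times L$ blocks, extend the Gaussian array to them, and apply Lemma 11 to each block. We get
$$\Phi\le C_0\sum_p|u(p)|+\frac{\|v\|^2}{4\lambda}.$$
The conditional mean of the right side is at most
$$Cm^2\Big(sL^{-1/2}+\frac{s^2L\log_2L}\lambda\Big)\le Cm^2s^{4/3}\Big(\frac{\log N}\lambda\Big)^{1/3}.$$
Now average over the cities. □

#### 5.2.2 Local Fourier coefficients of a fractional solution

Fix a smooth real function $\chi$ supported in $(-1,1)^2$ with $\sum_p\chi(z-p)^2=1$. For $k\in\mathbb Z^2$ let $\chi_k(z)=\chi(z)e^{\pi ik\cdot z}$, and write
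$$\Pi(k)=(1+|k_1|)(1+|k_2|),\qquad j(k)=1+\big||k_1|-|k_2|\big|.$$
Given a tame $y$, put
$$\psi_k(p)=\int\chi_k(z-p)\,d(y-G)(z),\qquad\lambda_k=\frac{c_1}{\Pi(k)^2(1+|k|)^{2/3}j(k)},$$
where $c_1\le1$ is a small constant. Each $\psi_k$ is supported on $\{0,\dots,m\}^2$ and is bounded by a constant $C_0$.

LEMMA 13. **Whp** *every tame $y$ satisfies*
$$\sum_k\lambda_k\|\partial\psi_k\|^2\le\mu(h_y)+O(m^2N^{-2/3}).$$

**Proof** Let $e(p)=\kappa^2+\int_{U_p}h_y\,d\mu$ for regular $p$, and $e(p)=1$ otherwise. Suppose that $\varphi$ is supported on $U_p$, that $|\varphi|\le B$ with $B\ge1$, and that $|\varphi|$ has integral at most 1 along every horizontal and vertical line. We claim that
$$\Big|\int\varphi D_y\Big|^2\le CB\,e(p).\tag{15}$$
Since $D_y$ is bounded, this is immediate unless $p$ is regular and $\lambda:=(Be(p))^{1/2}\le1/2$. In that case use Lemma 5, taking $x'$ to be the city with least $h_y$ in the subsquare of $x$. The cells of $U_p$ are good, so $\int_{U_p}h_y(x')\,dx\le2e(p)$. A shell is covered by four strips of width $2(\lambda+\kappa)$, and $y$ is tame. Hence
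$$\Big|\int\varphi D_y\Big|\le\frac{2Be(p)}\lambda+C(\lambda+\kappa)\le C\lambda,$$
which proves (15).

Since $D_y=1_{Q_0}*(y-G)$ almost everywhere, the fundamental theorem of calculus gives
$$\partial\psi_k(p)=\int\frac{\partial^2\chi_k}{\partial x_1\partial x_2}\big(x-p+(\tfrac12,\tfrac12)\big)\,D_y(x)\,dx.$$
For $J$ a power of 2 and $1\le j\le2J$, let $\mathcal K$ be the set of $k$ with $J\le1+|k|<2J$ and $j(k)=j$. Each value of $k_1$ or of $k_2$ occurs at most four times in $\mathcal K$, so $|\mathcal K|\le16J$.

Suppose $\sum_{\mathcal K}|\beta_k|^2=1$, and consider
$$\sum_{k\in\mathcal K}\frac{\beta_k}{\Pi(k)}\frac{\partial^2\chi_k}{\partial x_1\partial x_2}.$$
This is a sum of four terms. Each is $\chi$ or a derivative of $\chi$, times a trigonometric polynomial with coefficients $O(|\beta_k|)$. By Cauchy–Schwarz it is bounded by $CJ^{1/2}$. By Parseval's identity it has $L^1$ norm $O(1)$ on every horizontal and vertical line. Applying (15) and maximizing over $\beta$ gives
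$$\sum_{k\in\mathcal K}\frac{|\partial\psi_k(p)|^2}{\Pi(k)^2}\le CJ^{1/2}e(p).$$

The sum of $J^{-1/6}/j$ over all our pairs $(J,j)$ is finite. So $\sum_k\lambda_k|\partial\psi_k(p)|^2\le e(p)/16$ for small $c_1$. Sum over $p\in\{0,\dots,m+1\}^2$. Almost surely each city lies in at most 16 of the $U_p$, and **whp** the irregular points make a negligible contribution. □

#### 5.2.3 Summing over the frequencies

**Proof of Theorem 3** Lemmas 9 and 10 give $LP\le m^2/2-c\gamma^*m^2$ **whp**. For the other direction, Lemma 4 shows that **whp** $LP\ge\mathcal C(y)$ for some tame $y$.

The Fourier transform of $K$ is
$$\hat K(\omega)=\int_0^{1/2}\frac{\sin(2\pi t\omega_1)\sin(2\pi t\omega_2)}{\pi^2\omega_1\omega_2}\,dt.$$
Extending $\Pi$ and $j$ to $\mathbb R^2$, we have $|\hat K(\omega)|\le C/(\Pi(\omega)j(\omega))$. When both $|\omega_i|\ge1$, this follows by writing the product of sines as a difference of cosines. When just one $|\omega_i|\ge1$, it follows by integrating by parts. The remaining case is trivial.

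Since $\hat\chi$ decays rapidly, Fourier inversion shows that $\phi_k=\frac14K*\overline{\chi_k}$ satisfies
$$|\phi_k|\le a_k:=\frac C{\Pi(k)j(k)}.$$
Note that $\phi_k$ is supported on $[-2,2]^2$, that $\sum_ka_k<\infty$, and that $\lambda_k\le a_k$.

Let $V(z)=\nu(K(\cdot-z))$. Expand each $\chi(z-p)V(z)$ in a Fourier series on $p+[-1,1]^2$, multiply by $\chi(z-p)$, and sum over $p$. We obtain the absolutely convergent expansion
$$V(z)=\sum_{p,k}\xi_k(p)\chi_k(z-p),\qquad\xi_k(p)=\nu(\phi_k(\cdot-p)).$$
Thus $\nu(K*y)=\nu(K*G)+\sum_k\mathrm{Re}\langle\xi_k,\psi_k\rangle$. The term $\nu(K*G)$ is **whp** negligible by (2). So (7) and Lemma 13 give
$$LP\ge\frac{m^2}2-\sum_k\Big(\mathrm{Re}\langle\xi_k,\psi_k\rangle-\lambda_k\|\partial\psi_k\|^2\Big)-O(m^2N^{-2/3}).$$

Separating real and imaginary parts bounds the $k$th summand by two maxima of the kind in Lemma 12, with $a=a_k$ and $\lambda=\lambda_k$. Let $Z$ be the sum of all these maxima. It does not depend on $y$. We have
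$$\sum_ka_k^{4/3}\lambda_k^{-1/3}\le C\sum_{t\ge1}\sum_{r=1}^t\frac{t^{2/9}}{(tr)^{2/3}(1+t-r)}\le C\sum_{t\ge1}t^{-10/9}\log(2t)<\infty,$$
and so $\mathbf EZ\le C\gamma^*m^2$.

Moving one city changes $Z$ by at most $C\sum_ka_k/N=O(1/N)$. By (4), $Z\le C\gamma^*m^2$ **whp**. Hence **whp** $LP\ge m^2/2-C\gamma^*m^2$, which completes the proof. □
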